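# A sharp domain size threshold for approximate exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the implication problem for approximate exclusion atoms depends on the number of available values. Fix a rational $0<p<\frac12$, let the consequence $x|_py$ consist of $2n$ distinct variables, and let the finite set of assumptions mention $m$ further variables. If there are at least $3n+2m$ values and teams may have auxiliary variables, then Häggblom's rules are complete and the problem is decidable in polynomial time. We show that with one value fewer it is complete for $\mathrm{coNEXPTIME}^{\mathrm{NP}}$. The same holds for every polynomial time computable bound between $2$ and $3n+2m-1$. Over a fixed finite domain with at least two values, and in particular in the propositional setting, the problem is complete for this class for every rational $0<p<1$.

**Keywords.** Exclusion dependency, Approximate exclusion, Team semantics, Finite domain, Exponential hierarchy.

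## 1 Introduction

In the team semantics of Hodges [9] and Väänänen [13], a formula describes a table whose rows are assignments. The exclusion atom $x|y$, which is Galliani's version [4] of the exclusion dependency of Casanova and Vidal [2], says that no value of the tuple $x$ is also a value of the tuple $y$. Following work on approximate functional dependencies [10, 14], Häggblom [6] introduced the approximate exclusion atom $x|_py$. It holds if $x|y$ becomes true after at most a fraction $p$ of the rows is removed. She gave a proof system and a polynomial time algorithm for consequences with $p<\frac12$.

The counterexample teams behind these results need many values. Suppose that the consequence has arity $n$ and the assumptions mention $m$ further variables. The count given in [6] is $3n+2m$ for usual exclusion atoms. For approximate atoms it is $3ln+2lm+(k-2l)(2n+m)$, where $l/k$ is a fraction slightly above $p$. We ask how far the number of values can be lowered, and what happens to the implication problem below that point.

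We answer both questions for finite assumption sets and consequences made of $2n$ distinct variables, with $0<p<\frac12$ a fixed rational. When teams may have auxiliary variables, a small change to the construction in [6] shows that $3n+2m$ values suffice in the approximate case too (Theorem 2.3). Our main result is that this cannot be improved even by one value, whatever rules or algorithm are used. With $3n+2m-1$ values, the problem is complete for $\Pi_2^{\mathrm{EXP}}=\mathrm{coNEXPTIME}^{\mathrm{NP}}$, and it remains so down to two values (Theorem 4.5). For a fixed number of values we obtain this for all rational $0<p<1$ (Theorem 3.5). The jump is caused by approximation, since for usual exclusion atoms any fixed number of missing values leaves the problem in polynomial time (Remark 2.4).

We are not aware of earlier work on the complexity of approximate exclusion over bounded domains. Finite domains are known to make implication harder for conditional inclusion dependencies [1], whereas two values suffice for counterexamples to usual inclusion dependencies [7]. Fröhlich et al. [3] showed that the rules of [14] for approximate dependence are incomplete. The closest complexity result is Hannula's theorem that entailment in propositional dependence logic is $\Pi_2^{\mathrm{EXP}}$-complete [8]. Approximate exclusion atoms thus reach the same complexity without any connectives. From [8] we take the idea of quantifying over a Boolean function by a dependency in the assumptions, and from [6] the observation that a unary exclusion atom over two values forces its variables to be constant.

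No atom in our lower bounds repeats a variable on either of its sides. They therefore also hold for database exclusion dependencies whose sides are lists of distinct attributes.

## 2 Approximate exclusion with enough values

A team is a finite set of assignments $s:\mathcal V\to M$, which we call *rows*. Here $\mathcal V$ may be any set of variables containing those in the atoms under consideration. If $|M|\ge2$, auxiliary variables can distinguish any number of copies of a row. We therefore leave these variables out and treat teams as finite multisets of rows. Remark 4.4 discusses teams without auxiliary variables.

For a tuple $u$ of variables, $(u)_i$ is its $i$th entry and $Var(u)$ is the set of its entries. For nonempty tuples $u,v$ of equal length, $S(u|v)$ is the set of pairs $\langle(u)_i,(v)_i\rangle$, as in [6].

**Definition 2.1.** A *conflict* of $u|v$ is an ordered pair $(r,r')$ of rows, possibly equal, with $r(u)=r'(v)$. For $0\le q\le1$, we write $T\models u|_qv$ if one can remove at most $q|T|$ rows from $T$ so that no conflict of $u|v$ remains. The *usual* exclusion atom $u|v$ is $u|_0v$. For $d\ge2$, we write $\Sigma\models_d\varphi$ if every team with at most $d$ values that satisfies $\Sigma$ also satisfies $\varphi$.

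If one copy of a row can be kept, then so can all its copies. Hence replacing every row by the same positive number of copies does not change which atoms hold.

An atom $u|_qv$ is *repetition-free* if no variable occurs twice in $u$ or twice in $v$. It is *disjoint* if no variable occurs twice in $uv$. An *instance* consists of a finite set $\Sigma$ of atoms and a disjoint consequence $x|_py$, with all approximations rational and written in binary. We let $V$ be the set of variables in the instance, and define $n$ and $m$ by
$$|x|=|y|=n,\qquad |V|=2n+m.$$

Consequences with repeated variables need separate treatment even over infinite domains. For example, $x_1|y_2$ implies $x_1x_2x_2|y_1y_1y_2$, but Algorithm 1 of [6] rejects this input. We therefore prove the completeness result that we need directly.

Given a disjoint atom $x|y$ over $V$, define three *canonical rows* $s,t,o$. The rows $s$ and $t$ are injective on $V$, and $s(a)=t(b)$ holds exactly when $\langle a,b\rangle\in S(x|y)$. These are the two rows used in [6] for usual exclusion. The row $o$ agrees with $t$ on $Var(x)$ and with $s$ elsewhere. Together the three rows use $2|V|-n=3n+2m$ values.

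**Lemma 2.2.** *Let $u\ne v$. The conflicts of $u|v$ among the canonical rows are $(s,t)$ if $S(u|v)\subseteq S(x|y)$, and $(t,s)$ if $S(v|u)\subseteq S(x|y)$. There are no others.*

*Proof.* Since $u\neq v$, a conflict involves a value that occurs under two different variables. The only such values are $s((x)_i)=t((y)_i)$, and they do not occur in $o$. So the conflict is $(s,t)$ or $(t,s)$, and the claim follows from the definition of $s$ and $t$. ∎

We say that $u|_qv$ *subsumes* $x|_py$ in the following two cases:

- $u=v$ and $q<1$;
- $q\le p$, and $S(u|v)$ or $S(v|u)$ is contained in $S(x|y)$.

In both cases $u|_qv$ implies $x|_py$ in every team. For $p<\frac12$, it also derives $x|_py$ in the sound proof system of [6], by rules A1, A2, A7 and Lemma 3.5(i) there.

**Theorem 2.3 (Completeness).** *Consider an instance with $0\le p<\frac12$, and let $d\ge3n+2m$. Then $\Sigma\models_dx|_py$ if and only if some atom in $\Sigma$ subsumes $x|_py$. In particular, for these instances the rules of [6] are complete and implication is decidable in polynomial time.*

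*Proof.* Suppose that no atom in $\Sigma$ subsumes $x|_py$. Choose $l/k$ with $p<l/k\le\frac12$ such that $l/k\le q$ for every approximation $q>p$ in $\Sigma$. Let $T$ consist of $l$ copies of $s$, $l$ copies of $t$ and $k-2l$ copies of $o$. To satisfy $x|y$ we must remove all copies of $s$ or all copies of $t$, so $T\not\models x|_py$.

Let $u|_qv\in\Sigma$. If $u=v$, then $q=1$ and the atom holds. If $u\ne v$ and $u|v$ has a conflict in $T$, then $q>p$ by Lemma 2.2, and it suffices to remove the $l$ copies of $s$. ∎

**Remark 2.4.** If all approximations are $0$ and $d=3n+2m-j$ for a fixed $j$, the problem is still in polynomial time. Indeed, a counterexample can then be reduced to a single conflict of $x|y$. Such a conflict arises from $(s,t)$ by identifying values, and undoing identifications creates no conflict of any atom. So it suffices to try the at most $(3n+2m)^{2j}$ ways of making $j$ identifications.

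We end the section with an upper bound for all $d$. A language is in $\Pi_2^{\mathrm{EXP}}$ if membership of $w$ can be expressed as "for all $A$ there is $B$ such that a fixed deterministic machine accepts $(w,A,B)$", where the lengths of the strings $A,B$ and the running time are bounded by $2^{|w|^{O(1)}}$; see [8, Theorem 3.4]. Hardness refers to polynomial time many-one reductions.

**Lemma 2.5.** *Given an instance and $d\geq 2$ in binary, deciding whether $\Sigma\models_dx|_py$ is in $\Pi_2^{\mathrm{EXP}}$.*

*Proof.* Let $R$ be the set of all $d^{|V|}$ rows. A counterexample exists if and only if there are a rational probability distribution $\mu$ on $R$ and sets $R_\varphi\subseteq R$, for $\varphi\in\Sigma$, such that

- $R_\varphi\models u|v$ and $\mu(R_\varphi)\ge1-q$ for each $\varphi=u|_qv$ in $\Sigma$;
- $\mu(I)<1-p$ for every $I\subseteq R$ with $I\models x|y$.

For fixed sets $R_\varphi$, minimizing $\max_I\mu(I)$ subject to the first condition is a linear program in $|R|+1$ unknowns. Its coefficients are $0,\pm1$ and its right-hand sides are $0$, $1$ and the numbers $1-q$. If feasible, it has an optimal vertex, whose bit length is polynomial in $|R|$ and the input length by Cramer's rule. To refute the implication, we can thus guess $\mu$ and the sets $R_\varphi$ in exponential time, and then check the second condition by a universal choice of $I$. ∎

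## 3 Approximate exclusion with two values

We reduce from a succinct coloring problem. Let $C(\alpha,\beta,i,b)$ be a Boolean circuit with inputs $\alpha,\beta,i\in\{0,1\}^k$ and $b\in\{0,1\}$. Each function $\sigma:\{0,1\}^k\to\{0,1\}$ defines a graph on $\{0,1\}^k$ with edge set
$$E_\sigma=\{(\alpha,\beta):\alpha\ne\beta\text{ and }C(\alpha,\beta,i,\sigma(i))=1\text{ for some }i\}.$$
We call $C$ *colorable* if $E_\sigma$ is 3-colorable for every $\sigma$. The next lemma is a routine application of the method of [11].

**Lemma 3.1.** *Deciding whether a circuit is colorable is $\Pi_2^{\mathrm{EXP}}$-hard.*

*Proof.* Let $L\in\Pi_2^{\mathrm{EXP}}$ and let $w$ be an input. The Cook–Levin construction gives a 3-CNF formula $\Phi(A,B)$ of exponential size such that $w\in L$ if and only if $\forall A\,\exists B\,\Phi$. Here $B$ includes the variables for the computation, and the $j$th clause is computable from $w$ and $j$ in polynomial time.

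Apply the standard reduction to 3-coloring [5]. The resulting graph has a vertex for each literal and a special vertex $\bot$. In every proper 3-coloring, exactly one of any two complementary literals has the color of $\bot$. Reading this color as "false" yields exactly the satisfying assignments of $\Phi$. The graph has one fixed gadget for each variable and each clause, so adjacency is decidable in time polynomial in $|w|$.

Let $C$ accept the edges of this graph regardless of $i$ and $b$. Let it also accept $(A_i,\bot,i,1)$ and $(\neg A_i,\bot,i,0)$ for each variable $A_i$ in $A$. Then $E_\sigma$ is 3-colorable if and only if $\Phi$ is satisfiable with $A_i=\sigma(i)$ for all these variables. ∎

Next we turn an edge set $E$ into a directed graph $D(E)$. Its *main nodes* are $*$, $(\alpha,j)$ and $(\alpha,\beta,j)$, where $\alpha$ is a vertex, $(\alpha,\beta)\in E$ and $j\in\mathbb Z_3$. To each $(\alpha,\beta)\in E$ we associate five *quadruples*:
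$$\{*,(\gamma,0),(\gamma,1),(\gamma,2)\}\quad(\gamma\in\{\alpha,\beta\}),\qquad \{*,(\alpha,j),(\beta,j),(\alpha,\beta,j)\}\quad(j\in\mathbb Z_3).$$
For each edge, each of its quadruples, and each ordered pair $\nu\ne\nu'$ in that quadruple, add a directed path of three arcs from $\nu$ to $\nu'$ with two new inner nodes. (Double subdivision is a familiar device for independent sets [12].) Each quadruple of each edge thus contributes 12 paths and 36 arcs.

The arcs of a path have *levels* $0,1,2$, in this order. If the head of one arc is the tail of another, we call them *consecutive*. The level then increases by one modulo 3. A set of arcs is *free* if no two of its arcs are consecutive.

**Lemma 3.2.**

*(i) If $E$ is 3-colorable, there is a random free set that contains each arc of $D(E)$ with probability $\frac49$.*

*(ii) Otherwise, every free set contains less than $\frac49$ of the arcs of $D(E)$.*

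*Proof.* (i) Let $\chi$ be a proper coloring with values in $\mathbb Z_3$. Give $(\alpha,j)$ the color $\chi(\alpha)+j$. Give $(\alpha,\beta,j)$ the color in $\mathbb Z_3$ that differs from $\chi(\alpha)+j$ and $\chi(\beta)+j$, and give $*$ a fourth color. Every quadruple now contains all four colors.

Choose two of the four colors uniformly at random, and let $Z$ be the set of main nodes with these colors. On a path from $\nu$ to $\nu'$, choose arcs as in Table 1.

| Case | Probability | Levels chosen |
|---|---|---|
| $\nu\in Z,\ \nu'\notin Z$ | $1/3$ | $0$ and $2$ |
| $\nu\notin Z,\ \nu'\in Z$ | $1/3$ | $1$ |
| $\nu,\nu'\in Z$ | $1/6$ | $0$ with probability $2/3$, otherwise $1$ |
| $\nu,\nu'\notin Z$ | $1/6$ | $2$ with probability $2/3$, otherwise $1$ |

*Table 1: The random free set.*

No two chosen arcs meet at an inner node. A chosen arc leaves a main node only if that node is in $Z$, and enters one only if it is outside $Z$. So the set is free. Levels $0$ and $2$ are each chosen with probability $\frac13+\frac19=\frac49$, and level $1$ with probability $\frac13+\frac2{18}=\frac49$.

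(ii) Let $I$ be free, and let $Z$ be the set of main nodes that are tails of arcs in $I$. A path from $\nu$ to $\nu'$ has at most two arcs in $I$. If it has two, they have levels $0$ and $2$, so $\nu\in Z$ and $\nu'\notin Z$. Hence at most
$$12+|Q\cap Z|\cdot|Q\setminus Z|\le16$$
of the 36 arcs of a quadruple $Q$ belong to $I$.

Suppose that $I$ contains at least $\frac49=\frac{16}{36}$ of all arcs. Then $|Q\cap Z|=2$ for every $Q$, so each quadruple has exactly one other node on the same side of $Z$ as $*$. For a vertex $\alpha$ incident with an edge, let $\chi(\alpha)$ be the unique $j$ for which $(\alpha,j)$ is on that side. For $(\alpha,\beta)\in E$, the last three quadruples give $\chi(\alpha)\ne\chi(\beta)$. Thus $E$ is 3-colorable. ∎

We now encode arcs as rows, so that consecutive arcs become conflicts.

**Lemma 3.3.** *Given $C$ and any $n\ge n_0$, where $n_0=O(k)$, one can compute in time polynomial in $|C|+n$ a set $\Delta$ of repetition-free usual exclusion atoms, a disjoint atom $x|y$ of arity $n$, and distinct variables $z,z'$ of $\Delta$, with the following properties.*

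*(i) In a two-valued team satisfying $\Delta$, every row $r$ has $r(z)=r(z')$.*

*(ii) If $C$ is colorable, then $\Delta\models_2x|_{5/9}y$.*

*(iii) Otherwise, there is a team $B$ with values in $\{0,1\}$ such that $B\models\Delta$ and $B\not\models x|_{5/9}y$. Moreover, there is $\lambda:B\to\mathbb Z_3$ with $\lambda(r')=\lambda(r)+1$ for every conflict $(r,r')$ of $x|y$ in $B$.*

*Proof.* Take six variables $z^\delta_j$, for $\delta\in\{0,1\}$ and $j\in\{1,2,3\}$, and put the nine atoms $z^0_j|z^1_{j'}$ into $\Delta$. In a nonempty two-valued team satisfying them, we can name the values $0$ and $1$ so that each $z_j^\delta$ is constantly $\delta$. This gives (i) with $z=z_1^0$ and $z'=z_2^0$. For $\ell\le3$ distinct variables, the atom
$$a_1\dots a_\ell\,|\,z_1^{\delta_1}\dots z_\ell^{\delta_\ell}\tag{1}$$
now says that no row has the values $\delta_1,\dots,\delta_\ell$ on $a_1,\dots,a_\ell$.

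Encode the possible nodes of the graphs $D(E_\sigma)$ by strings of $n$ bits. Construct a circuit $C'$ of fan-in at most two, with inputs $\alpha,\beta,i,b,b',x,y$, that accepts exactly when

- $\alpha\ne\beta$, $C(\alpha,\beta,i,b)=1$ and $b'=1-b$, and
- $y\to x$ is one of the arcs contributed by the edge $(\alpha,\beta)$.

Regard the input bits and gates of $C'$ as variables. Add atoms of the form (1) that forbid every incorrect evaluation of a gate, and one that forbids the output $0$. Finally add $ib|ib'$. As $b'$ is the complement of $b$ in every row, this last atom says that rows agreeing on $i$ also agree on $b$.

A nonempty two-valued team therefore satisfies $\Delta$ exactly when the constants are as above, every row is an accepting computation of $C'$, and there is $\sigma$ with $r(b)=\sigma(r(i))$ for all rows $r$. In that case each row $r$ encodes an arc $r(y)\to r(x)$ of $D(E_\sigma)$. The conflicts of $x|y$ are the pairs of rows that encode consecutive arcs.

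For (ii), keep the rows whose arcs lie in the random free set of Lemma 3.2(i). No conflict remains, and the expected fraction of rows kept is $\frac49$.

For (iii), choose $\sigma$ such that $E_\sigma$ is not 3-colorable. Let $B$ contain one row for each arc of $D(E_\sigma)$, with $r(b)=\sigma(r(i))$, and let $\lambda$ give the level of the arc. Then apply Lemma 3.2(ii). ∎

The following lemma moves a lower bound to a larger domain.

**Lemma 3.4.** *Let $a\notin V$ and $\Sigma'=\Sigma\cup\{a|b:b\in V\}$. For $d\ge2$, we have $\Sigma\models_dx|_py$ if and only if $\Sigma'\models_{d+1}x|_py$.*

*Proof.* A counterexample to the first implication becomes one to the second when $a$ is given a constant new value. Conversely, a counterexample to the second is nonempty, and the variables in $V$ avoid the values of $a$. So they take at most $d$ values. ∎

**Theorem 3.5 (Fixed domains).** *Fix an integer $d\ge2$ and a rational $0<p<1$. Deciding whether $\Sigma\models_dx|_py$ for a given instance is $\Pi_2^{\mathrm{EXP}}$-complete, even if all assumptions are repetition-free and all but one are usual exclusion atoms.*

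*Proof.* By Lemmas 2.5 and 3.4, it suffices to prove hardness for $d=2$. We modify the construction of Lemma 3.3.

Add one extra arc on new nodes, and let it be a loop exactly when $p>\frac59$. Give $C'$ a new input bit $\kappa$. When $\kappa=1$, the circuit behaves as before. When $\kappa=0$, it accepts exactly when $b'=1-b$ and $y\to x$ is the extra arc.

Consider a nonempty two-valued team satisfying the resulting set $\Delta$, and let $\rho$ be its fraction of rows with $\kappa=1$. If $C$ is colorable, the fraction of rows that must be removed to satisfy $x|y$ is at most
$$\theta(\rho)=\begin{cases}\frac59\rho&\text{if }p\le\frac59,\\[2pt] 1-\frac49\rho&\text{if }p>\frac59.\end{cases}$$
If $C$ is not colorable, this bound is exceeded by some team for every rational $0<\rho\le1$. Such a team consists of copies of $B$ and copies of one row for the extra arc, chosen with $r(b)=\sigma(r(i))$.

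If $p\le\frac59$, add $\kappa|_qz_1^1$ with $q=\frac95p$. Each row with $\kappa=1$ conflicts with itself for this atom, and removing these rows suffices. So the atom says that $\rho\le q$. If $p>\frac59$, add $\kappa|_qz_1^0$ with $q=\frac{9p-5}4$, which likewise says that $1-\rho\le q$.

In both cases the new atom is equivalent to $\theta(\rho)\le p$, and equality holds for some rational $\rho\in(0,1]$. Hence the implication holds if and only if $C$ is colorable, and Lemma 3.1 applies. ∎

## 4 Approximate exclusion with one missing value

Lemma 3.4 uses up only one value for each new variable, while the bound $3n+2m$ grows by two. A different construction is needed near the threshold. We force every counterexample to contain two rows that together use the whole domain. Every value then has a name, given by a position in one of these rows, and exclusion atoms can use these names to confine other rows to two values.

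Fix a rational $0<p<\frac12$. Apply Lemma 3.3 to $C$ with arity $n-1$, obtaining $\Delta$, $x'|y'$, $z$ and $z'$. Let $W$ be any finite set of variables containing those of $\Delta$ and $x'|y'$. Add ten new variables to form
$$V=W\cup\{x_0,y_0,g,h,e_1,e_2,c\}\cup F,\qquad F=\{f_0,f_1,f_2\}.$$
Put $x=x_0x'$, $y=y_0y'$ and $N=|V|=2n+m$, and let
$$d=2N-n-1=3n+2m-1,\qquad \varepsilon=\frac p{2N^2},\qquad q=p-\frac59\varepsilon.$$

**Definition 4.1.** The set $\Sigma$ consists of the following atoms, where $a,b\in V$, $e\in\{e_1,e_2\}$ and $f,f'\in F$.

- **(S1)** $ab|_\varepsilon ba$ for $a\ne b$; and $xa|_\varepsilon yb$ for $a\notin Var(x)$, $b\notin Var(y)$, $\langle a,b\rangle\ne\langle g,h\rangle$.
- **(S2)** $xg|_qyh$, $\ xg|yg$ and $xh|yh$.
- **(S3)** $x_0y_0|y_0x_0$ and $gh|hg$; and $a|b$ whenever one of the sets $\{x_0,y_0\}$ and $\{g,h\}$ contains $a$ but not $b$.
- **(S4)** $x_0e|y_0e$ and $ge|he$; $\ e|b$ for $b\notin F\cup\{e\}$; and $e_1e_2|ff'$ for $f\ne f'$.
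- **(S5)** $ex_0h|fy_0g$ and $ey_0g|fx_0h$; and $ea|fb$ for $a\in W$, $b\notin\{c,f\}$.
- **(S6)** The atoms of $\Delta$.

All these atoms are repetition-free, and there are fewer than $2N^2$ atoms in (S1).

Call $(s,t)$ a *reference pair* if both rows are injective on $V$, and $s(a)=t(b)$ holds exactly when $\langle a,b\rangle\in S(xg|yh)$. A reference pair uses exactly $d$ values. Given one, we name six of its values, with indices in $\mathbb Z_3$:
$$\begin{aligned}\xi_0&=s(y_0),&\xi_1&=s(x_0)=t(y_0),&\xi_2&=t(x_0),\\ \eta_0&=s(h),&\eta_1&=s(g)=t(h),&\eta_2&=t(g).\end{aligned}$$
A row $r$ has *state* $(i,j)\in\mathbb Z_3^2$ if
$$r(y_0x_0hg)=\langle\xi_i,\xi_{i+1},\eta_j,\eta_{j+1}\rangle.$$
Thus $s$ has state $(0,0)$ and $t$ has state $(1,1)$. An arbitrary row need not have a state. If $r$ and $r'$ have states $(i,j)$ and $(i',j')$, then
$$r(x_0)=r'(y_0)\iff i'=i+1,\qquad r(g)=r'(h)\iff j'=j+1.\tag{2}$$
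We use two consequences of (2), for rows that have states.

- **(F1)** The states of two rows are different exactly when the rows form, in some order, a conflict of $x_0|y_0$ or of $g|h$.
- **(F2)** The states of two rows differ by $\pm(1,-1)$ exactly when the rows form, in some order, a conflict of $x_0h|y_0g$.

**Lemma 4.2.** *If $C$ is colorable, then $\Sigma\models_dx|_py$.*

*Proof.* Suppose that $T$ has at most $d$ values, $T\models\Sigma$ and $T\not\models x|_py$.

*Step 1: $T$ contains a reference pair.* For each atom in (S1), remove at most $\varepsilon|T|$ rows so that it has no conflict. In total at most $p|T|$ rows are removed, so some conflict $(s,t)$ of $x|y$ remains.

The first family in (S1) shows that $s$ and $t$ are injective. Suppose that $s(a)=t(b)$. If $a\in Var(x)$ or $b\in Var(y)$, then injectivity and $s(x)=t(y)$ give $\langle a,b\rangle\in S(x|y)$. Otherwise, the second family in (S1) gives $\langle a,b\rangle=\langle g,h\rangle$.

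If $s(g)\ne t(h)$, the two rows would therefore use $2N-n>d$ values. So $(s,t)$ is a reference pair, and every value in $T$ occurs in $s$ or in $t$.

Now fix any conflict $(w,w')$ of $x|y$ in the whole team $T$ such that $w(g)\ne w'(h)$. Steps 2–4 show that on $W$, these two rows take only the values $s(c)$ and $t(c)$.

*Step 2: $w$ and $w'$ have states, and these differ by $(1,-1)$.* Every value is $s(b)$ or $t(b)$ for some $b$. By (S3), the variables $x_0,y_0$ thus take only the values $\xi_i$, and $g,h$ take only the values $\eta_j$.

By (S3), $w(g)\ne w(h)$ and $w'(g)\ne w'(h)$. By (S2), $w(g)\ne w'(g)$ and $w(h)\ne w'(h)$. Two of these four entries must coincide, and $w(g)\ne w'(h)$. Hence $w(h)=w'(g)$.

Consider the arcs $r(y_0)\to r(x_0)$ for $r\in T$. They include $\xi_0\to\xi_1$ and $\xi_1\to\xi_2$. By (S3), they include no loop and no two opposite arcs. So the only possible arc not of the form $\xi_i\to\xi_{i+1}$ is $\xi_0\to\xi_2$. If this arc is present, then no arc leaves $\xi_2$ or enters $\xi_0$, so it is not consecutive with any arc. The arcs of $w$ and $w'$ are consecutive, so both have the form $\xi_i\to\xi_{i+1}$.

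The same argument applies to the arcs $r(h)\to r(g)$, since $w'(g)=w(h)$. Thus both rows have states, and (2) gives their difference.

*Step 3: $w$ and $w'$ both point to $s$ and to $t$.* Here we say that a row $r$ *points to* a row $r'$ if $r(e)=r'(f)$ for some $e\in\{e_1,e_2\}$ and $f\in F$.

First let $r\in T$ be any row with a state outside $\{(0,0),(1,1)\}$. By (F1) and the first two atoms in (S4), $r(e)\notin\{s(e),t(e)\}$. The value $r(e)$ therefore occurs in $s$ or $t$ under another variable. By the atoms $e|b$ in (S4), this variable lies in $F$.

The values $r(e_1)$ and $r(e_2)$ are different, because $e_1|e_2$ belongs to (S4). By the atoms $e_1e_2|ff'$, they cannot both come from $s$ or both come from $t$. So $r$ points to both $s$ and $t$.

No two elements of $\{(0,0),(1,1)\}$ differ by $(1,-1)$. Hence one of $w,w'$ has a state outside this set, and so it points to $s$ and $t$. By (F2) and the first two atoms in (S5), its state does not differ by $\pm(1,-1)$ from that of $s$ or that of $t$. By Step 2, the state of the other row is then also outside $\{(0,0),(1,1)\}$. So that row points to $s$ and $t$ as well.

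*Step 4: on $W$, the rows $w$ and $w'$ take only the values $s(c)$ and $t(c)$.* Let $a\in W$, and write $w(a)=r(b)$ with $r\in\{s,t\}$ and $b\in V$. By Step 3, $w(e)=r(f)$ for some $e$ and $f$. The case $b=f$ contradicts $e|a$ in (S4), and the case $b\notin\{c,f\}$ contradicts $ea|fb$ in (S5). Hence $b=c$. The same holds for $w'$.

*Step 5: counting.* Let $T_0$ consist of the rows of $T$ whose values on $W$ all lie in $\{s(c),t(c)\}$. Restricted to $W$, with multiplicities kept, it is a two-valued team satisfying $\Delta$. By Lemma 3.3(i), each row of $T_0$ conflicts with itself for $zz'|z'z$. So (S1) gives $|T_0|\le\varepsilon|T|$.

By Lemma 3.3(ii), removing at most $\frac59\varepsilon|T|$ rows destroys all conflicts of $x'|y'$ within $T_0$. By Step 4, this destroys every conflict $(w,w')$ of $x|y$ with $w(g)\ne w'(h)$. The other conflicts of $x|y$ are conflicts of $xg|yh$, and by (S2) they can be destroyed by removing at most $q|T|$ rows. Since $q+\frac59\varepsilon=p$, we obtain $T\models x|_py$, a contradiction. ∎

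For the converse, we construct a counterexample team.

**Lemma 4.3.** *If $C$ is not colorable, then $\Sigma\not\models_dx|_py$.*

*Proof.* Take $B$ and $\lambda$ from Lemma 3.3(iii), giving any additional variables of $W$ the value $0$. Let $(s,t)$ be a reference pair, and let $o$ agree with $t$ on $Var(x')$ and with $s$ elsewhere. Restricted to $W$, the rows $s,t,o$ are the canonical rows for $x'|y'$.

For each $r\in B$ define a *working row* $\hat r$. On $W$ it is obtained from $r$ by replacing $0$ with $s(c)$ and $1$ with $t(c)$. Its other values are given in Table 2, where $j=\lambda(r)$. Let $T$ contain these rows in the proportions shown, which are positive rationals. The team uses only the $d$ values of the reference pair.

| Row | Proportion | State | $e_1$ | $e_2$ | $f\in F$ | $c$ |
|---|---|---|---|---|---|---|
| $s$ | $q$ | $(0,0)$ | $s(e_1)$ | $s(e_2)$ | $s(f)$ | $s(c)$ |
| $t$ | $q$ | $(1,1)$ | $t(e_1)$ | $t(e_2)$ | $t(f)$ | $t(c)$ |
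| $o$ | $1-2q-\varepsilon$ | $(0,0)$ | $s(e_1)$ | $s(e_2)$ | $s(f)$ | $s(c)$ |
| $\hat r$ | $\varepsilon/\lvert B\rvert$ | $(j,1-j)$ | $s(f_j)$ | $t(f_j)$ | $s(c)$ | $s(c)$ |

*Table 2: The counterexample team outside $W$.*

On $W$, the working rows share no value with $s,t,o$. So by Lemma 2.2, the conflicts of $x'|y'$ in $T$ are $(s,t)$ and the pairs $(\hat r,\hat r')$ for which $(r,r')$ is a conflict in $B$. The state increases by $(1,1)$ from $s$ to $t$, and by $(1,-1)$ from $\hat r$ to $\hat r'$. By (2), these pairs are therefore exactly the conflicts of $x|y$.

To destroy them we must remove $q|T|$ copies of $s$ or $t$, and more than $\frac59\varepsilon|T|$ working rows. Thus $T\not\models x|_py$. It remains to check the assumptions.

(S1) Remove the $\varepsilon|T|$ working rows. Suppose that $r(ab)=r'(ba)$ with $a\ne b$ and $r,r'\in\{s,t,o\}$. Then $a$ and $b$ share a value in these rows, so by symmetry we may assume that $\langle a,b\rangle\in S(xg|yh)$. Now $r(a)=r'(b)$ forces $r'=t$, whereas $r(b)=r'(a)$ forces $r'\in\{s,o\}$. This is impossible. For the second family, the only remaining conflict of $x|y$ is $(s,t)$, and $s(a)\ne t(b)$ for the pairs in question.

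(S2) Every conflict of $x|y$ changes the second coordinate of the state, so its two rows differ on $g$ and on $h$. By (2), only $(s,t)$ is a conflict of $xg|yh$, so removing the $q|T|$ copies of $s$ suffices.

(S3) Every row has a state, so the first two atoms hold by (2). The values $\xi_i$ occur only under $x_0,y_0$, and the values $\eta_j$ occur only under $g,h$.

(S4) In Table 2, the value of either $e_1$ or $e_2$ determines the state. So the first two atoms hold by (F1). The remaining atoms follow from this property of the table, for all $w,r\in T$:

> (∗) If $w(e)=r(b)$ with $b\ne e$, then $w$ is a working row, $r\in\{s,t,o\}$, and $b=f_j$, where $(j,1-j)$ is the state of $w$.

(S5) By (∗), a conflict $(w,r)$ of one of these atoms consists of a working row $w$ and a row $r\in\{s,t,o\}$. The coordinates of the state sum to $1$ for $w$, and to $0$ or $2$ for $r$. So the states do not differ by $\pm(1,-1)$, and the first two atoms hold by (F2). Also, $w(a)\in\{s(c),t(c)\}$ for $a\in W$, while $r(b)\notin\{s(c),t(c)\}$ for $b\ne c$.

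(S6) Let $u|v\in\Delta$. There is no conflict among the working rows, since $B\models\Delta$. There is none between a working row and $s,t,o$, since they share no value on $W$. Finally, $B$ satisfies $u|v$ and contains a conflict of $x'|y'$. Hence $u\ne v$, and neither $S(u|v)$ nor $S(v|u)$ is contained in $S(x'|y')$. By Lemma 2.2, there is no conflict among $s,t,o$. ∎

**Remark 4.4.** The lower bounds for $d=2$ and $d=3n+2m-1$ also hold if teams must be sets of assignments on exactly the variables of the instance. Only the counterexamples need attention. They can be chosen with at most exponentially many rows, so polynomially many new variables can distinguish the copies.

For $d=2$, mention these variables in trivial atoms $a|_1a$ and number the copies in binary. For $d=3n+2m-1$, put new triples of variables into $W$ before forming $\Sigma$, and number the copies of the working rows in binary. Distinguish the copies of $s$, $t$ and $o$ by rotating their values cyclically within each triple. No rotation of a triple exchanges two entries, so the first family in (S1) still holds. Copies of $s$ and $t$ still form reference pairs, and the other checks in Lemma 4.3 are unchanged.

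We can now prove the main theorem.

**Theorem 4.5 (Dichotomy).** *Fix a rational $0<p<\frac12$ and an integer function $d(n,m)\ge2$ computable in time polynomial in $n+m$. Consider the problem of deciding whether $\Sigma\models_{d(n,m)}x|_py$, for finite $\Sigma$ and a disjoint consequence $x|_py$.*

*(i) If $d(n,m)\ge3n+2m$ for all $n,m$, the problem is decidable in polynomial time.*

*(ii) If $d(n,m)<3n+2m$ for all $n,m$, the problem is $\Pi_2^{\mathrm{EXP}}$-complete, even for repetition-free assumptions.*

*Proof.* Item (i) is Theorem 2.3, and membership in (ii) is Lemma 2.5.

For hardness, let $C$ be a circuit and choose $n=O(k)$ large enough for both of our constructions. The proof of Theorem 3.5 gives an instance with parameters $(n,m_1)$ for domain size $2$. Definition 4.1 gives one with parameters $(n,m_2)$ for domain size $d_2=3n+2m_2-1$. Each implication holds, at its domain size, exactly when $C$ is colorable. For the second instance this is Lemmas 4.2 and 4.3.

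The following operations preserve this equivalence, and each increases the second parameter by one.

- (a) Add $a|_1a$ for a new variable $a$. The domain size is unchanged.
- (b) Apply Lemma 3.4. The domain size increases by one.
- (c) In the second construction, add a variable to $W$ before forming $\Sigma$. The domain size increases by two.

Put $m=m_1+m_2+d_2$ and compute $d=d(n,m)$.

If $d\le d_2$, apply (b) to the first instance $d-2$ times. Its second parameter becomes $m_1+d-2\le m$.

If $d>d_2$, write $d-d_2=2i+j$ with $j\in\{0,1\}$. Use the second construction, with $i$ applications of (c) followed by $j$ applications of (b). As $d\le3n+2m-1$, we have $2i+j\le2(m-m_2)$, and so $m_2+i+j\le m$.

In both cases, apply (a) until the second parameter equals $m$. This is a polynomial time reduction from the problem of Lemma 3.1. ∎

Since $\mathrm{NP}\subsetneq\mathrm{NEXPTIME}\subseteq\Pi_2^{\mathrm{EXP}}$, the problems in Theorems 3.5 and 4.5(ii) are not in NP. So, without any complexity assumption, they have no polynomial time algorithm. They also have no sound and complete proof system whose proofs are of polynomial length and can be checked in polynomial time.

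## 5 Conclusion and directions for further research

For disjoint consequences and a fixed rational $0<p<\frac12$, the number $3n+2m$ is the exact threshold between polynomial time and $\Pi_2^{\mathrm{EXP}}$-completeness. In the propositional setting, the binary encoding suggested in [6] covers atoms in which each variable is replaced by a sufficiently long block of bits. Theorem 3.5 shows that no polynomial time algorithm extends to arbitrary propositional approximate exclusion atoms.

Two restrictions of the problem are left open. First, our reductions use assumptions of unbounded arity, although over two values only $ib|ib'$ has arity above three. One could ask for the complexity when the arity of the assumptions is bounded. Second, the counterexamples we construct may exceed the approximation $p$ by an exponentially small amount. We do not know whether the problem with one missing value stays hard when counterexamples are promised to exceed $p$ by a fixed constant.
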